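\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\re}{Re}

\title{Unknown heterogeneity and lower bounds for population size:\\
sharp limits for the removal experiment from $N^{2/3}$ to $N/\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $N$ units fails at an exponential time whose rate is drawn independently from a fixed, unknown distribution $F$. Only the first $m=o(N)$ failure times are recorded. We ask what fraction of $N$ can be reached by a lower confidence bound that is valid for every population size and every rate distribution.

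Without any assumption on $F$, the answer for $m=N^e$ is a step function of $e<1$. It can jump only at $e=2/3,\,6/7,\,10/11,\ldots$, and its heights are one minus the Christoffel functions of $F$ at the origin. The heights tend to one exactly when $F$ has all moments and is determined by them. For standard lognormal rates they stay below one half. Under a moment condition we also find the exact Gaussian power envelope at each jump.

A different limit appears when $m\sim s\,\Ee(W)N/\log N$, where $W\sim F$ has finite mean. For all but countably many $s$, the attainable fraction is one minus the largest atom at zero compatible with the values of $\Ee\cos(\xi\sqrt W)$ for $0\le\xi\le2\sqrt{s/\pi}$. Stated in terms of elapsed time, this holds for every $F$. One bound, valid in finite samples and requiring no knowledge of $F$, attains this limit and all the step heights.

Finally, for tails $1-F(w)\sim Cw^{-1-r}$ with $0<r<1$, we prove a conjecture of Berchenko that depletion becomes detectable at a fractional scale, namely $N^{2r/(2r+1)}$. For these distributions no positive fraction of $N$ can be reached from $N^e$ failures with $e<1$.
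\end{abstract}

\section{Introduction}

A removal experiment reveals the size of a population through the slowing of its events. When the units differ, the events also slow because the fast units leave first. The distribution of the rates is then an infinite-dimensional nuisance parameter that acts on the data in much the same way as depletion. This paper determines how much can still be established about the population size when only a vanishing fraction of the units has been seen.

Let $N$ units have rates drawn independently from a distribution $F$ on $(0,\infty)$. Given the rates, the units fail at independent exponential times, and we observe the first $m$ failure times. A degenerate $F$ gives the Jelinski--Moranda (JM) model \citep{jm}, a gamma $F$ gives Littlewood's model \citep{littlewood}, and the general case belongs to the exponential order statistic models of Miller \citep{miller}. For JM, Berchenko \citep{berchenko} showed that depletion becomes visible when $m$ is of order $N^{2/3}$, and that finite-dimensional nuisance trends can raise this scale to $N^{2q/(2q+1)}$. The exponent $2/3$ had also appeared in Cram\'er--Rao bounds for epidemic and adoption models \citep{baek}. A footnote in \citep{berchenko} conjectures that heavy-tailed rates produce a fractional value of $q$.

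With $F$ unrestricted there is no useful upper bound for $N$, because very slow units can be added without being noticed. What remains is the question of how large a valid lower bound can be. Suppose, for example, that $F$ is exponential and that the analyst does not know this. We show that the best lower bound is asymptotic to $N/2$ throughout the range $N^{2/3}\ll m\ll N^{6/7}$. It rises to $2N/3$ beyond $N^{6/7}$ failures and to $3N/4$ beyond $N^{10/11}$. If instead $F$ is standard lognormal, then even $N^{0.999}$ failures do not allow a valid bound to reach $N/2$ with asymptotic probability above its nominal error rate.

The need for one-sided inference under heterogeneity is well known in capture--recapture and species sampling \citep{link,mao}. The closest work is that of Mao and Lindsay \citep{maolindsay}. For Poisson counts at a fixed sampling intensity, they extended the bound of Chao \citep{chao} to a hierarchy of Hankel-matrix bounds, and they obtained lower confidence limits by the neighbourhood method of Donoho \citep{donoho}. Our step heights are the analogues of their functionals, and our confidence bound is an instance of Donoho's method. What we add is that, in a sparse removal experiment, each functional is the exact limit of all valid procedures over an explicit range of sample sizes.

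The scale $N/\log N$ is familiar from the estimation of support sizes and unseen species \citep{valiant,wuyang,osw}, and from lower bounds for support size \citep{fh,wang}. Those results use repeat counts, which a removal experiment does not provide, and they determine worst-case sample sizes up to constant factors. We obtain the exact constant at each individual $F$. Moment matching, convex duality and complex analysis are established tools in that literature \citep{wuyang,pw}. The arcsine exponent used in our attainability proof also governs the extrapolation of completely monotone functions \citep{bg}. The principal new device is a positive multiplier (Proposition~\ref{prop:multiplier}), which produces an indistinguishable smaller population without any regularity of $F$.

There are three groups of results. The first gives the attainable fraction at polynomial sample sizes for every $F$ and, under a moment condition, the power envelope at each jump. The second gives the attainable fraction at the logarithmic scale, where the moment problem is replaced by Kre\u{\i}n's extension problem for positive definite functions. The third proves the conjectured fractional boundary for power tails of index between one and two.

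Section~\ref{sec:motivation} defines the confidence bound and explains the exponents informally. Sections~\ref{sec:moments} and~\ref{sec:log} state the two main theorems, and Section~\ref{sec:heavy} treats heavy tails. The proofs of the theorems follow the discussion, in the appendices.

\section{A motivating calculation: moments of the rate distribution}
\label{sec:motivation}

\subsection{The experiment and an honest bound}

Write $T_1<\cdots<T_m$ for the observed times and $\Pp_{N,F}$ for their law. Let $W\sim F$ and $\mu_j=\Ee W^j\in(0,\infty]$. For a finite measure $\nu$ on $(0,\infty)$, with total mass $|\nu|$, put
\[
 \psi_\nu(t)=\int(1-e^{-wt})\,d\nu(w).
\]
The $N$ unordered failure times are independent with distribution function $\psi_F$. Throughout, $F$ is fixed, $N\to\infty$, $m\to\infty$ and $m/N\to0$. We fix $\alpha\in(0,1/2)$ and write $z=\Phi^{-1}(1-\alpha)$.

The typical duration $\tau$ of the experiment is defined by
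\begin{equation}
 N\psi_F(\tau)=m.
\label{eq:tau}
\end{equation}
Since $\psi_F$ is increasing and concave, $\tau=O(m/N)$. If $\mu_1<\infty$, then $\tau\sim m/(N\mu_1)$.

\begin{definition}[Honest bound and power envelope]
A statistic $L=L(T_1,\ldots,T_m)$ is \emph{honest} if $\Pp_{n,G}(L>n)\le\alpha$ for every $n\ge m$ and every distribution $G$ on $(0,\infty)$. The power envelope at $x>0$ is
\[
 \beta_N(x)=\sup_{L\text{ honest}}\Pp_{N,F}(L>xN).
\]
\end{definition}

Under $\Pp_{n,G}$ the variables $\psi_G(T_j)$ are uniform order statistics. They can be represented as $S_j/S_{n+1}$, where the $S_j$ are partial sums of standard exponential variables. Now
\[
 \left|\frac{nS_j}{S_{n+1}}-j\right|
 \le\frac n{S_{n+1}}\left\{|S_j-j|+\frac mn|S_{n+1}-n|\right\},
 \qquad j\le m.
\]
By Kolmogorov's inequality, the pivot
\begin{equation}
 D(n,G)=m^{-1/2}\max_{j\le m}|n\psi_G(T_j)-j|
\label{eq:pivot}
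\end{equation}
is therefore tight under $\Pp_{n,G}$, uniformly in $n\ge m\ge1$. Choose a constant $b_\alpha$ such that $\Pp_{n,G}\{D(n,G)\ge b_\alpha\}\le\alpha$ for all $n\ge m\ge1$, and set
\begin{equation}
 \widehat L=\min\{n\ge m: D(n,G)<b_\alpha\text{ for some }G\},
 \qquad \min\emptyset=\infty.
\label{eq:Lhat}
\end{equation}
This bound is honest at every sample size.

\begin{definition}[Attainable fraction]
Along a sequence $m=m_N$, a number $x>0$ is \emph{attained} if $\Pp_{N,F}(\widehat L>xN)\to1$. It is \emph{out of reach} if $\limsup\beta_N(x)\le\alpha$. The \emph{attainable fraction} is $\kappa$ if every positive $x<\kappa$ is attained and every $x>\kappa$ is out of reach.
\end{definition}

The first property concerns the single procedure \eqref{eq:Lhat}. The second concerns all honest procedures, including those designed with the true $(N,F)$ in mind.

\subsection{Where the exponents come from}

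The following argument is heuristic. If $F$ has enough moments, the failure intensity is
\[
 N\psi_F'(t)=N\mu_1-N\mu_2t+N\mu_3t^2/2-\cdots.
\]
As in \citep{berchenko}, the coefficient of $t^q$ is resolved when $m\tau^{2q}\to\infty$, that is, when $m\gg N^{2q/(2q+1)}$. The data thus reveal the products $N\mu_1,N\mu_2,\ldots$ one at a time. The first two give the Cauchy--Schwarz bound $N\ge(N\mu_1)^2/(N\mu_2)$.

More generally, a polynomial $P$ of degree $k$ with $P(0)=1$ gives
\[
 N\ge N\,\Ee\{1-P(W)^2\}.
\]
The right side is a linear combination of $N\mu_1,\ldots,N\mu_{2k}$, so it becomes available at $q=2k-1$. The next odd moment should add nothing, because a few very fast units can supply it. This suggests that progress occurs only at the exponents
\begin{equation}
 e_k=\frac{4k-2}{4k-1},\qquad k=1,2,\ldots.
\label{eq:exponents}
\end{equation}

\section{Moment information: the polynomial scales}
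\label{sec:moments}

\subsection{Main Theorem I}

For $k\ge0$ define
\begin{equation}
 \kappa_k=1-\inf\{\Ee P(W)^2:\ \deg P\le k,\ P(0)=1\},
\label{eq:kappa}
\end{equation}
where $P$ ranges over real polynomials. The infimum is the Christoffel function of $F$ at zero. It is defined for every $F$, since polynomials with $\Ee P(W)^2=\infty$ do not affect it. We have $\kappa_0=0$, and $\kappa_1=\mu_1^2/\mu_2$ if $\mu_2<\infty$.

\begin{theorem}[Attainable fraction at polynomial scales]
\label{thm:steps}
Let $F$ be any distribution on $(0,\infty)$.
\begin{enumerate}
\item If $k\ge1$ and $m/N^{e_k}\to\infty$, every positive $x<\kappa_k$ is attained.
\item If $k\ge0$ and $m/N^{e_{k+1}}\to0$, every $x>\kappa_k$ is out of reach.
\end{enumerate}
Hence the attainable fraction is zero for $m\ll N^{2/3}$, and is $\kappa_k$ for $N^{e_k}\ll m\ll N^{e_{k+1}}$.
\end{theorem}

Write $\kappa_\infty=\lim_k\kappa_k$. The theorem gives a statistical meaning to determinacy in the moment problem.

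\begin{corollary}[When polynomial samples suffice]
\label{cor:determinate}
The following are equivalent.
\begin{enumerate}
\item Each $x\in(0,1)$ is attained along $m=\lfloor N^e\rfloor$ for some $e<1$.
\item $F$ has moments of all orders and is the only distribution on $\R$ with those moments.
\end{enumerate}
When they fail, $\kappa_\infty<1$, and every $x>\kappa_\infty$ is out of reach for every $e<1$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:steps}, the first statement means that $\kappa_\infty=1$. If some moment is infinite, the admissible polynomials with finite $\Ee P(W)^2$ form a finite-dimensional affine space. As $F$ has infinite support, the minimum of $\Ee P(W)^2$ over that space is positive. If $F$ has finite support, both statements hold. In the remaining case, $1-\kappa_\infty$ is the largest mass that a distribution on $\R$ with the moments of $F$ can place at zero, and this mass is positive whenever the moment problem is indeterminate \citep[Chapter 2]{akhiezer}. In the determinate case it equals $F\{0\}=0$.
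\end{proof}

\begin{remark}[Two classical families]
If $p_0,p_1,\ldots$ are the orthonormal polynomials of $F$, then $(1-\kappa_k)^{-1}=\sum_{j\le k}p_j(0)^2$. The Laguerre and Stieltjes--Wigert polynomials \citep{szego} give
\[
 1-\kappa_k=\prod_{j=1}^k\frac j{j+a}
 \qquad\text{and}\qquad
 1-\kappa_k=\prod_{j=1}^k(1-e^{-jv})
\]
for a gamma law of shape $a$ and a lognormal law of log-variance $v$, respectively. Some attainable fractions are as follows.
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
rates & after $N^{2/3}$ & after $N^{6/7}$ & after $N^{10/11}$ & $\kappa_\infty$\\
\midrule
equal & 1 & 1 & 1 & 1\\
exponential & $1/2$ & $2/3$ & $3/4$ & 1\\
standard lognormal & 0.368 & 0.453 & 0.481 & 0.496\\
infinite second moment & 0 & 0 & 0 & 0\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\subsection{The critical scales}

Suppose that $\mu_{2k}<\infty$ and that $F$ has at least $k$ support points in $(0,\infty)$. Let $Q_k$ be the residual of $w^k$ after projection onto $\operatorname{span}\{w,\ldots,w^{k-1}\}$ in $L^2(F)$, and put $V_k=\Ee Q_k(W)^2>0$.

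\begin{theorem}[Power envelope at a jump]
\label{thm:window}
Under these conditions, let $k\ge1$, $q=2k-1$ and $m/N^{e_k}\to s\in(0,\infty)$. Put
\[
 h=\frac{V_k}{\mu_1^{2k}}\cdot\frac{q!\,s^{q+1/2}}{(2q)!\sqrt{2q+1}}.
\]
Then, for $\kappa_{k-1}<x<\kappa_k$,
\begin{equation}
 \beta_N(x)\longrightarrow
 \Phi\left(h\,\frac{\kappa_k-x}{x-\kappa_{k-1}}-z\right).
\label{eq:envelope}
\end{equation}
\end{theorem}

The envelope is pointwise: the honest bounds that approach it are tuned to $(N,F,x)$, and we do not claim that $\widehat L$ attains it.

For equal rates, $k=1$ and $h=s^{3/2}/\sqrt{12}$, which is the local parameter of \citep{berchenko}. The limit \eqref{eq:envelope} is then $\Phi(h/x-h-z)$, the power for testing $xN$ against $N$ in the Gaussian limit of the JM model itself. When the rates are in fact equal, requiring validity under arbitrary heterogeneity therefore leaves the envelope unchanged.

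\section{Information beyond moments: the logarithmic scale}
\label{sec:log}

\subsection{Main Theorem II}

For a finite signed measure $G$ on $[0,\infty)$, write
\[
 \widehat G(\xi)=\int\cos(\xi\sqrt w)\,dG(w).
\]
For $0\le\sigma<\infty$ define
\begin{equation}
 K(\sigma)=1-\sup\bigl\{G\{0\}:\ G\text{ is a distribution on }[0,\infty),\
 \widehat G=\widehat F\text{ on }[0,\sigma]\bigr\}.
\label{eq:K}
\end{equation}
Mass at zero represents units that never fail and can be deleted from the population. The function $K$ is nondecreasing, and $K(\sigma+)$ denotes its right limit. We set $K(\infty)=K(\infty+)=1$.

\begin{theorem}[Attainable fraction at the logarithmic scale]
\label{thm:log}
Let $F$ be any distribution on $(0,\infty)$. Suppose that $\tau\log N\to s\in[0,\infty]$, and put
\[
 \sigma=2\sqrt{s/\pi}.
\]
Then every positive $x<K(\sigma)$ is attained, and every $x>K(\sigma+)$ is out of reach.

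In particular, if $\mu_1<\infty$ and $m\sim s\mu_1N/\log N$, the attainable fraction is $K(2\sqrt{s/\pi})$ for all but countably many $s\in(0,\infty)$. If $\mu_1<\infty$ and $m\gg N/\log N$, it is one.
\end{theorem}

The harder half is the second. A distribution $G$ as in \eqref{eq:K} is a natural rival to $F$, but the direct estimate of the difference between their failure laws on $[0,\tau]$ is $e^{-\sigma^2/(4\tau)}=N^{-1/\pi+o(1)}$. This is far above the noise level $N^{-1/2+o(1)}$. The next result shows that a suitable blend $(1-\chi)F+\chi G$ reduces the difference to that level while keeping the atom at zero.

\begin{proposition}[A positive multiplier]
\label{prop:multiplier}
Let $\sigma>0$ and $0<\gamma<\pi\sigma^2/8$. For every sufficiently small $t_0>0$ there is a continuous function $\chi:[0,\infty)\to[0,1]$, with compact support and $\chi(0)=1$, such that
\[
 \sup_{0\le t\le t_0}\left|\int w^je^{-tw}\chi(w)\,d\Lambda(w)\right|\le e^{-\gamma/t_0},
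 \qquad j=0,1,
\]
for every signed measure $\Lambda$ on $[0,\infty)$ of total variation at most two with $\widehat\Lambda=0$ on $[0,\sigma]$.
\end{proposition}

\subsection{Computing the limit}

The even function $\widehat F$ is the covariance function of a stationary Gaussian process $Y$. This turns \eqref{eq:K} into a classical estimation problem.

\begin{proposition}[Variance formula]
\label{prop:variance}
The number $1-K(\sigma)$ is the infimum of $\operatorname{Var}\{\sum_ia_iY(\xi_i)\}$ over finite sums with $\xi_i\in[0,\sigma]$ and $\sum_ia_i=1$.
\end{proposition}

\begin{proof}
The infimum is at least $p\ge0$ exactly when $\widehat F-p$ is positive definite on $[-\sigma,\sigma]$. By Kre\u{\i}n's theorem \citep{krein}, a continuous positive definite function on an interval is the restriction of the Fourier transform of a finite positive measure on $\R$. Taking the image of this measure under squaring, the condition becomes the existence of a $G$ as in \eqref{eq:K} with $G\{0\}\ge p$.
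\end{proof}

\begin{corollary}[An explicit example]
\label{cor:example}
Let $F$ have density $(2/\pi)w^{-1/2}(1+w)^{-2}$. If $m\log N/N\to s\in[0,\infty)$, the attainable fraction is
\[
 \frac{\sqrt s}{\sqrt s+2\sqrt\pi}.
\]
\end{corollary}

\begin{proof}
Here $\mu_1=1$ and $\widehat F(\xi)=(1+|\xi|)e^{-|\xi|}$. The process satisfies $Y''+2Y'+Y=2\dot B$, with $\dot B$ white noise and with $Y(0),Y'(0)$ independent standard normal variables. Its squared Cameron--Martin norm on $[0,\sigma]$ is
\[
 f(0)^2+f'(0)^2+\frac14\int_0^\sigma(f''+2f'+f)^2.
\]
At $f\equiv1$ this equals $1+\sigma/4$, and the infimum in Proposition~\ref{prop:variance} is its reciprocal. Hence $K(\sigma)=\sigma/(4+\sigma)$, and Theorem~\ref{thm:log} applies.
\end{proof}

\section{Heavy tails: a fractional detection boundary}
\label{sec:heavy}

We now return to the testing problem of \citep{berchenko}. The null hypothesis is that $T_1,\ldots,T_m$ are the first points of a Poisson process with unknown constant rate. The conjecture there does not specify a class of tails; we prove it for power tails with finite mean and index below two.

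\begin{theorem}[Fractional boundary]
\label{thm:fractional}
Suppose that $1-F(w)\sim Cw^{-1-r}$ as $w\to\infty$, where $C>0$ and $0<r<1$. Suppose also that
\[
 h_N=\frac{C\,\Gamma(1-r)}{\mu_1^{1+r}\sqrt{2r+1}}\cdot\frac{m^{r+1/2}}{N^r}
 \longrightarrow h\in[0,\infty].
\]
Then the greatest power against $\Pp_{N,F}$ of a level-$\alpha$ test of constant rate tends to $\Phi(h-z)$. This limit is attained by rejecting for small values of $\sum_{j<m}(T_j/T_m)^r$. The detection boundary is therefore $m\asymp N^{2r/(2r+1)}$.
\end{theorem}

For these distributions $\mu_2=\infty$, so every $\kappa_k$ is zero. Heavy tails thus make depletion easier to detect and the population harder to bound. In Corollary~\ref{cor:example}, where $r=1/2$, depletion is visible after order $N^{1/2}$ failures. Yet every positive fraction of $N$ is out of reach as long as $m=o(N/\log N)$.

\section{Discussion}

The scales $N^{2q/(2q+1)}$ of \citep{berchenko} arise there from different models and nuisance spaces. Under unknown heterogeneity, those with odd $q$ can all occur in a single experiment, and those with even $q$ have no effect on the attainable fraction. Between two successive scales, a polynomial increase in the number of failures brings no first-order improvement. When $F$ is not determined by its moments, a fixed part of the population stays out of reach through all of these scales.

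The results have some limits. They concern a fixed $F$ and give no rate of convergence; since the exponents $e_k$ crowd together, the later steps will be distinct only in very large populations. If $m=N^{1-o(1)}$ and $\tau\log N\to0$, we show only that fractions below $\kappa_\infty$ are attained and fractions above $K(0+)$ are out of reach. These two numbers agree when $F$ is determined by its moments, and in Corollary~\ref{cor:example}, but we do not settle that range in general. We have also taken testing effort to be constant. The joint effect of unknown effort and unknown heterogeneity is not treated here.

\appendix

\section{Two reductions}
\label{app:reductions}

Define $\tau_\pm$ by $N\psi_F(\tau_\pm)=m\pm m^{2/3}$. Chebyshev's inequality gives $\Pp_{N,F}(\tau_-<T_m\le\tau_+)\to1$. Since
\begin{equation}
 \psi_F'(t)\ge\psi_F'(1)>0,\qquad 0<t\le1,
\label{eq:floor}
\end{equation}
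we have $\tau_\pm=O(m/N)$ and $\tau_\pm-\tau=O(N^{-1/3})$. If $\mu_1<\infty$, then also $\tau_\pm\sim m/(N\mu_1)$.

Let $Z(t)$ be the number of failures by time $t$. Monotonicity of $\psi_G$ gives, for every $(n,G)$,
\begin{equation}
 \sup_{t\le T_m}|n\psi_G(t)-Z(t)|\le\sqrt m\,D(n,G)+1.
\label{eq:band}
\end{equation}

\begin{lemma}[Attainment]
\label{lem:attain}
Let $B_N\to\infty$. Suppose that, for all large $N$, no measure $\nu$ on $(0,\infty)$ satisfies both $|\nu|\le x$ and
\begin{equation}
 \sup_{t\le\tau_-}|\psi_\nu(t)-\psi_F(t)|\le B_N\sqrt m/N.
\label{eq:close}
\end{equation}
Then $x$ is attained.
\end{lemma}

\begin{proof}
With probability tending to one, $T_m>\tau_-$ and $D(N,F)+b_\alpha+2\le B_N$. Suppose that this holds and that $\widehat L\le xN$. Take $G$ with $D(\widehat L,G)<b_\alpha$. By \eqref{eq:band}, the measure $\nu=(\widehat L/N)G$ has both properties, a contradiction.
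\end{proof}

\begin{lemma}[Comparison]
\label{lem:compare}
Let $\varepsilon_N$ be measurable functions on $(0,\tau_+]$ such that
\[
 \sup|\varepsilon_N|\to0,\qquad
 N\int_0^{\tau_+}\varepsilon_N^2\,\psi_F'\,dt\to H^2,\qquad 0\le H<\infty.
\]
Let $\Pi_N$ be the law of the Poisson process on $(0,\tau_+]$ with intensity $N\psi_F'(1+\varepsilon_N)$. A test based on $T_1,\ldots,T_m$ is applied to this process by accepting whenever there are fewer than $m$ points.
\begin{enumerate}
\item Tests with rejection probability at most $\alpha+o(1)$ under $\Pi_N$ have power at most $\Phi(H-z)+o(1)$ under $\Pp_{N,F}$.
\item If $\psi_F'(1+\varepsilon_N)=\psi_{\nu_N}'$ for measures $\nu_N$ with $\limsup|\nu_N|<x$, then $\limsup\beta_N(x)\le\Phi(H-z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The total variation distance between the binomial law with parameters $(n,p)$ and the Poisson law with mean $np$ is at most $p$ \citep{barbourhall}. Given the number of points, binomial and Poisson processes with the same mean measure have the same law. Under $(n,G)$, the failure process on $(0,\tau_+]$ is therefore within $\psi_G(\tau_+)$ of the Poisson process with intensity $n\psi_G'$. In particular, we may replace $\Pp_{N,F}$ by the Poisson law $\Pi_N^0$ with intensity $N\psi_F'$.

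The log likelihood ratio of $\Pi_N$ to $\Pi_N^0$ is
\[
 \sum_i\log\{1+\varepsilon_N(t_i)\}-N\int_0^{\tau_+}\varepsilon_N\psi_F'\,dt.
\]
Under $\Pi_N^0$ its mean tends to $-H^2/2$, its variance to $H^2$, and its higher cumulants to zero. It thus converges to $\mathcal N(-H^2/2,H^2)$. Le Cam's third lemma and the Neyman--Pearson lemma give the first assertion.

For the second, put $n=\lfloor xN\rfloor$. Complete $(N/n)\nu_N$ to a distribution $G$ by placing the remaining mass at the rate $N^{-2}$. The added mass contributes $o(1)$ expected failures before $\tau_+$, and $\psi_G(\tau_+)\to0$. So the failure process under $(n,G)$ is within $o(1)$ of $\Pi_N$. If $L$ is honest, then $\Pp_{n,G}(L>xN)\le\alpha$, and the first assertion applies to the test that rejects when $L>xN$.
\end{proof}

\section{Proof of Theorem~\ref{thm:steps}}

\paragraph{Attainment.}
Let $0<x<\kappa_k$. Choose $P$ as in \eqref{eq:kappa} so that $g=1-P^2=\sum_{j=1}^{2k}g_jw^j$ has $\Ee g(W)>x$. This $P$ is not constant, so $\mu_2<\infty$ and $\tau_-\asymp m/N$.

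Let $\rho$ be a smooth probability density with compact support in $(0,1)$. Write $\rho_N(t)=\rho(t/\tau_-)/\tau_-$, and let $\widetilde\rho_N(w)=\int e^{-wt}\rho_N(t)\,dt$. Then $0<\widetilde\rho_N\le1$ and $\widetilde\rho_N\to1$ pointwise. Integration by parts gives, for every finite measure $\nu$,
\[
 \int g\,\widetilde\rho_N\,d\nu=-\sum_{j=1}^{2k}g_j\int\rho_N^{(j)}(t)\psi_\nu(t)\,dt.
\]
We have $g\widetilde\rho_N\le1$ and $\int|\rho_N^{(j)}|=O(\tau_-^{-j})$. Every $\nu$ satisfying \eqref{eq:close} therefore has
\[
 |\nu|\ge\int g\,\widetilde\rho_N\,dF-O\!\left(B_N\frac{N^{2k-1}}{m^{2k-1/2}}\right).
\]
The integral tends to $\Ee g(W)>x$ by dominated convergence. Since $m/N^{e_k}\to\infty$, the error vanishes if $B_N$ grows slowly enough. Lemma~\ref{lem:attain} proves the first part.

\paragraph{Construction of a smaller population.}
The following lemma will also be used for Theorem~\ref{thm:window}. Write $[w^d]f$ for the coefficient of $w^d$ in a polynomial $f$.

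\begin{lemma}[Moment matching]
\label{lem:match}
Let $d\ge1$ and $\delta\ge0$, and let $F$ have at least $d/2$ support points in $(0,\infty)$. Put
\[
 \lambda=\inf\{\Ee P(W)^2+\delta[w^d]P^2:\ \deg P\le d/2,\ P(0)=1\},
\]
and let $x>1-\lambda$. There are $R<\infty$ and $x'<x$ with the following property. For every $v\in\R^d$ close enough to $(0,\ldots,0,\delta)$, there is a measure $\nu$ on $(0,\infty)$ with $|\nu|\le x'$, equal to $F$ on $(R,\infty)$, such that $\int w^j\,d(\nu-F)=v_j$ for $1\le j\le d$. Consequently, uniformly in $v$,
\begin{equation}
 \psi_\nu'(t)-\psi_F'(t)=\sum_{j=1}^dv_j\frac{(-t)^{j-1}}{(j-1)!}+O(t^d).
\label{eq:taylor}
\end{equation}
\end{lemma}

\begin{proof}
Let $F_M$ be the restriction of $F$ to $(0,M]$, and define $\lambda_M$ as $\lambda$ with $F_M$ in place of $F$. For large $M$, the measure $F_M$ has at least $d/2$ positive support points. No nonzero polynomial of degree at most $d/2$ vanishes at these points and at zero. The minimizers defining $\lambda_M$ therefore exist and remain bounded as $M\to\infty$. Passing to a convergent subsequence of them and using monotone convergence shows that $\lambda_M\uparrow\lambda$. Fix a large $M$ with $1-\lambda_M<x$.

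Let $\mathcal M\subset\R^d$ be the convex cone of moment vectors, of orders $1,\ldots,d$, of finitely supported measures on $(0,\infty)$. For $y\in\mathcal M$, let $\mathfrak m(y)$ be the infimum of the masses of such measures with moment vector $y$. Let $y^0$ be the moment vector of $F_M$ plus $(0,\ldots,0,\delta)$. Identifying $g=\sum_{j=1}^dg_jw^j$ with its coefficients,
\[
 \langle g,y^0\rangle=\int g\,dF_M+\delta g_d.
\]
Suppose that $g\ne0$ is nonnegative on $(0,\infty)$. Then $g_d\ge0$. Also, $g$ has fewer than $d/2$ distinct positive zeros, since they are multiple zeros and $g(0)=0$. Hence $\langle g,y^0\rangle>0$. By separation, $y^0$ is an interior point of $\mathcal M$.

The function $\mathfrak m$ is convex and positively homogeneous. It is thus continuous near $y^0$, and a subgradient $g$ at $y^0$ satisfies $\langle g,y^0\rangle=\mathfrak m(y^0)$ and $\langle g,\cdot\rangle\le\mathfrak m$. Applying the inequality to unit point masses gives $g\le1$ on $(0,\infty)$. The classical representation of polynomials that are nonnegative on a half-line \citep[Section 1.21]{szego} gives
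\[
 1-g(w)=\sum_iA_i(w)^2+w\sum_iB_i(w)^2,
\]
where each term has degree at most $d$ and $\sum_iA_i(0)^2=1$. The functional $f\mapsto\int f\,dF_M+\delta[w^d]f$ is nonnegative at $wB_i^2$ and is at least $A_i(0)^2\lambda_M$ at $A_i^2$. Summing gives
\[
 \mathfrak m(y^0)\le|F_M|-\lambda_M.
\]

Choose $\epsilon>0$ with $x'=1-\lambda_M+\epsilon<x$. Take a small simplex with $y^0$ in its interior, and represent its vertices by finitely supported measures of mass at most $|F_M|-\lambda_M+\epsilon$. Their convex combinations, with $F-F_M$ added, are the required measures. Taylor's theorem on $(0,R]$ gives \eqref{eq:taylor}.
\end{proof}

Now let $x>\kappa_k$. If $F$ has at most $k$ support points, then $\kappa_k=1$ and honesty already gives $\beta_N(x)\le\alpha$. Otherwise apply Lemma~\ref{lem:match} with $d=2k+1$, $\delta=0$ and $v=0$. Then $\psi_\nu'-\psi_F'=O(t^{2k+1})$, and by \eqref{eq:floor},
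\[
 N\int_0^{\tau_+}\frac{(\psi_\nu'-\psi_F')^2}{\psi_F'}\,dt
 =O\!\left(\frac{m^{4k+3}}{N^{4k+2}}\right)\longrightarrow0.
\]
Lemma~\ref{lem:compare}, with $H=0$, proves the second part.
\qed

\section{Proof of Theorem~\ref{thm:window}}

Take $d=2k$ in Lemma~\ref{lem:match}. Write $P=P_0+pQ_k$, where $\deg P_0<k$ and $P_0(0)=1$. Orthogonality gives
\[
 \Ee P^2+\delta p^2=\Ee P_0^2+2p\,\Ee Q_k+p^2(V_k+\delta).
\]
The minimum is at $p=-\Ee Q_k/(V_k+\delta)$. Comparing with the case $\delta=0$,
\[
 1-\lambda=\kappa_{k-1}+(\kappa_k-\kappa_{k-1})\frac{V_k}{V_k+\delta}.
\]
Fix $\delta=V_k(\kappa_k-x)/(x-\kappa_{k-1})$, so that $1-\lambda=x$. The minimizer has $p\ne0$ because $\kappa_k>\kappa_{k-1}$.

Let $\ell_q$ be the monic Legendre polynomial of degree $q$ on $[0,1]$. As in \citep{berchenko}, its squared norm supplies the information constant. Put
\[
 w_q=\int_0^1\ell_q^2=\frac{(q!)^4}{\{(2q)!\}^2(2q+1)},
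 \qquad
 \varsigma^2=\frac{(q!)^2\mu_1^{2q+2}}{w_q\,s^{2q+1}}.
\]
Then $h=V_k/\varsigma$, and we must show that $\beta_N(x)\to\Phi(\delta/\varsigma-z)$.

\paragraph{Upper bound.}
Let $\delta'>\delta$, so that Lemma~\ref{lem:match} applies to $x$ with $\delta'$ in place of $\delta$. Choose $v=v_N$ to make the polynomial in \eqref{eq:taylor} equal to $-\delta'\tau_+^q\ell_q(t/\tau_+)/q!$. Since $q$ is odd, $v_N\to(0,\ldots,0,\delta')$, as the lemma requires. The remainder is $O(\tau_+^{q+1})$, and $\psi_F'\to\mu_1$ uniformly on $(0,\tau_+]$. Lemma~\ref{lem:compare} therefore applies with
\[
 H^2=\lim\frac{N\delta'^2\tau_+^{2q+1}w_q}{\mu_1(q!)^2}=\frac{\delta'^2}{\varsigma^2}.
\]
Letting $\delta'\downarrow\delta$ gives the upper bound.

\paragraph{Lower bound.}
Let $P$ be the minimizer above and put $g=1-P^2=\sum_jg_jw^j$. Then $g_{2k}=-p^2$ and $\Ee g(W)=x+\delta p^2$. Now take $\rho$ to be the density proportional to $u^q(1-u)^q$ on $[0,1]$, and define $\rho_N$ and $\widetilde\rho_N$ as before. Put
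\[
 \varphi=\sum_{j=1}^{2k}g_j\rho_N^{(j-1)}\quad\text{on }[0,\tau_-],
 \qquad
 X=\frac1N\int_0^{\tau_-}\varphi\,dZ.
\]
The derivatives of $\rho$ of order below $q$ vanish at both endpoints. Integration by parts thus gives $\int_0^{\tau_-}\varphi(t)we^{-wt}\,dt=g(w)\widetilde\rho_N(w)\le1$. Hence
\begin{equation}
 \Ee_{n,G}X\le n/N\quad\text{for all }(n,G),
 \qquad
 \Ee_{N,F}X\to x+\delta p^2.
\label{eq:means}
\end{equation}

Uniformly in $u\in[0,1]$, we have $\tau_-^{q+1}\varphi(\tau_-u)\to-p^2\rho^{(q)}(u)$. Rodrigues' formula gives $\int_0^1(\rho^{(q)})^2=(q!)^2/w_q$. The statistic $X$ is a sum of independent contributions of the units, each of size $O(m^{-1/2})$. Consider a sequence $(n,G)$ for which
\begin{equation}
 \sup_{t\le\tau_-}|n\psi_G(t)-N\psi_F(t)|\le2m^{2/3}.
\label{eq:near}
\end{equation}
Then $n\psi_G(\tau_-u)/m\to u$, so the sum of the second moments of the contributions is
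\[
 \frac n{N^2}\int_0^{\tau_-}\varphi^2\,d\psi_G
 \sim\frac{m\,p^4(q!)^2}{N^2\tau_-^{2q+2}w_q}\longrightarrow p^4\varsigma^2.
\]
By Lindeberg's theorem, every subsequential limit of $X-\Ee X$ is centred normal with variance at most $p^4\varsigma^2$. Under $(N,F)$ the limiting variance equals $p^4\varsigma^2$, because $(\Ee X)^2/N\to0$.

Let $E$ be the event that $\sup_{t\le\tau_-}|Z(t)-N\psi_F(t)|<m^{2/3}$. It forces $Z(\tau_-)<m$, so both $E$ and the value of $X$ on $E$ are determined by $T_1,\ldots,T_m$. By \eqref{eq:band}, $\Pp_{N,F}(E)\to1$. If \eqref{eq:near} fails, with discrepancy $y>2m^{2/3}$ at some $t$, Chebyshev's inequality gives $\Pp_{n,G}(E)\le4(m+y)/y^2=O(m^{-1/3})$.

Fix $z'>z$. Put $L=\lfloor xN\rfloor+1$ on $E\cap\{X>x+z'p^2\varsigma\}$, and $L=0$ elsewhere. The last two paragraphs and \eqref{eq:means}, applied along arbitrary subsequences, show that
\[
 \limsup_N\ \sup_{m\le n\le xN,\ G}\Pp_{n,G}(L>n)\le1-\Phi(z')<\alpha.
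\]
For $n>xN$ the event $L>n$ is impossible. Thus $L$ is honest for large $N$, and $\Pp_{N,F}(L>xN)\to\Phi(\delta/\varsigma-z')$. Let $z'\downarrow z$.
\qed

\section{Proof of Theorem~\ref{thm:log}}

By Appendix~\ref{app:reductions}, $\tau_\pm\log N\to s$.

\paragraph{Attainment.}
Since $K(0)=0$, assume that $s>0$, and let $0<x<K(\sigma)$. We use Lemma~\ref{lem:attain} with $B_N=\sqrt{N/m}$. Suppose that, along a subsequence, there are measures $\nu_N$ with $|\nu_N|\le x$ satisfying \eqref{eq:close}. Complete $\nu_N$ to a distribution $G_N$ by adding an atom at zero, and put
\[
 f_N(\zeta)=\int e^{-w\zeta}\,d(F-G_N)(w),\qquad \re\zeta>0.
\]
This function is analytic and bounded by two, and $|f_N|\le N^{-1/2}$ on $(0,\tau_-]$.

In the right half-plane slit along $(0,\tau_-]$, the harmonic measure of the slit is $(2/\pi)\re\arcsin(\tau_-/\zeta)$. At a real point $t>\tau_-$ this is at least $2\tau_-/(\pi t)$. The maximum principle for $\log|f_N|$ therefore gives
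\[
 |f_N(t)|\le2\exp\left(-\frac{\tau_-\log N}{\pi t}\right),\qquad t>\tau_-.
\]
Pass to a further subsequence along which $G_N$ converges vaguely on $[0,\infty)$ to a measure $G$. Then $G\{0\}\ge1-x$. Put $\Lambda=F-G$ and $f(t)=\int e^{-wt}\,d\Lambda(w)=\lim f_N(t)$. If $s=\infty$, then $f=0$ and $G=F$, which contradicts $G\{0\}>0$. Otherwise
\[
 |f(t)|\le2e^{-\sigma^2/(4t)},\qquad t>0.
\]
Letting $t\downarrow0$ shows that $G$ is a probability distribution.

Fix $0<\sigma'<\sigma$. Since $(\sigma'y/\sigma)^2t+\sigma^2/(4t)\ge\sigma'y$, we have, as $y\to+\infty$,
\[
 \int_0^\infty e^{-y\xi}\widehat\Lambda(\xi)\,d\xi
 =\int\frac{y\,d\Lambda(w)}{y^2+w}
 =y\int_0^\infty e^{-y^2t}f(t)\,dt=O(e^{-\sigma'y}).
\]
The part of the first integral over $\xi>\sigma'$ obeys the same bound. Hence the entire function $y\mapsto\int_0^{\sigma'}e^{(\sigma'-\xi)y}\widehat\Lambda(\xi)\,d\xi$ is bounded on the positive axis. It is also bounded on the closed left half-plane and has exponential type. By the Phragm\'en--Lindel\"of principle in the two remaining quadrants, it is bounded and thus constant. Its limit at $-\infty$ is zero, so $\widehat\Lambda=0$ on $[0,\sigma']$.

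It follows that $\widehat G=\widehat F$ on $[0,\sigma]$. Then $K(\sigma)\le1-G\{0\}\le x$, a contradiction.

\paragraph{Construction of a smaller population.}
For $s=\infty$ the claim follows from honesty. Let $s<\infty$ and $x>K(\sigma+)$. Choose $\sigma'>\sigma$ and a distribution $G$ with $\widehat G=\widehat F$ on $[0,\sigma']$ and $1-G\{0\}<x$. Since $\pi\sigma^2/8=s/2$, we can choose $\gamma$ with $s/2<\gamma<\pi\sigma'^2/8$.

Take $\chi$ from Proposition~\ref{prop:multiplier}, with $\sigma'$ in place of $\sigma$ and $t_0=\tau_+$. The measure
\[
 (1-\chi)F+\chi G=F-\chi\,(F-G)
\]
is positive, has total mass $1+o(1)$, and has an atom of mass $G\{0\}$ at zero. Let $\nu_N$ be its restriction to $(0,\infty)$. Then $|\nu_N|\to1-G\{0\}<x$, and
\[
 \sup_{0<t\le\tau_+}|\psi_{\nu_N}'(t)-\psi_F'(t)|\le e^{-\gamma/\tau_+}=o(N^{-1/2}).
\]
By \eqref{eq:floor}, Lemma~\ref{lem:compare} applies with $H=0$.
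\qed

\section{Proof of Proposition~\ref{prop:multiplier}}

The multiplier will be built from a high even power of one analytic function, which we construct first. Square roots and inverse cosines take their principal values.

\begin{lemma}[The base function]
\label{lem:base}
Let $0<\eta<1/2$. There exist $R,a>0$, a piecewise smooth Jordan curve $\mathcal C$, and a function $M$ analytic on and inside $\mathcal C$, with the following properties.
\begin{enumerate}
\item The curve encloses $[0,R)$ and meets $[0,\infty)$ only at $R$, where it crosses at a right angle.
\item $M(0)=1$, and $M$ takes values in $[-1,1]$ on $[0,R]$.
\item For $\zeta\in\mathcal C$ and $0\le t\le1-\eta$,
\begin{equation}
 a^{-1}\log|M(\zeta)|-2\re\sqrt{-\zeta}-t\re\zeta\le-\frac\pi2+2\eta.
\label{eq:base}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a subharmonic function.}
The map $\zeta=c-1/c$ takes the half-plane $\re c>0$ conformally onto
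\[
 \Omega=\C\setminus\{iy:\ y\in\R,\ |y|\ge2\},
\]
and takes $[1,\infty)$ onto $[0,\infty)$. On $\Omega\setminus[0,\infty)$ put $\theta=\arccos c$, so that $0<\re\theta<\pi/2$, and define the harmonic functions
\[
 U(\zeta)=\re(\theta+\tan\theta),\qquad
 u(\zeta)=2\re\sqrt{-\zeta}-U(\zeta)-\eta\re\zeta.
\]
Both are symmetric under conjugation. The boundary values of $\theta$ on $[0,\infty)$ are purely imaginary. Both functions therefore extend continuously to $\Omega$, with
\begin{equation}
 u(v)=-\eta v,\qquad v\ge0.
\label{eq:ureal}
\end{equation}

From $\zeta=\cos\theta-\sec\theta$ we get $d(\theta+\tan\theta)/d\zeta=-1/\sin\theta$. On the upper side of a point $v>0$, we have $\sin\theta=-i\sqrt{c^2-1}=-i\sqrt{cv}$. The upward normal derivative of $u$ at $v$ is thus $v^{-1/2}(1-c^{-1/2})$. This is positive because $c=c(v)>1$, and it is bounded near zero. Consequently $u$ is subharmonic on $\Omega$, with Riesz measure
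\[
 d\omega(v)=\frac{1-c(v)^{-1/2}}{\pi\sqrt v}\,dv,\qquad v>0.
\]
There is no additional term at zero, since $u$ is continuous there.

\emph{Step 2: the curve.}
Consider the boundary of the half-annulus $\{1/c_0\le|c|\le c_0,\ \re c\ge0\}$, on which $U$ and $\zeta$ are continuous functions of $c$. We claim that, for large $c_0$, on this boundary,
\begin{equation}
 U+t'\re\zeta>\frac\pi2-\eta,\qquad \eta\le t'\le1.
\label{eq:contour}
\end{equation}
On the imaginary axis, $U=\pi/2$ and $\re\zeta=0$. On the inner arc, $\re\zeta\le0$, so the left side is at least
\[
 U+\re\zeta=\re\left\{\arccos c+c+\frac{\sqrt{1-c^2}-1}{c}\right\},
\]
which tends to $\pi/2$ uniformly as $c_0\to\infty$.

On the outer arc, write $\theta=\theta_1+i\theta_2$. Then $\re\tan\theta\ge0$, and the identity $c=\cos\theta_1\cosh\theta_2-i\sin\theta_1\sinh\theta_2$ gives $|\arg c|\le\theta_1$. Hence $U\ge|\arg c|$. Put $R=c_0-1/c_0$. Once $\eta R\ge\pi/2$,
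\[
 t'\re\zeta\ge\eta R\cos(\arg c)\ge\frac\pi2-|\arg c|.
\]
This proves the claim.

By uniform continuity, \eqref{eq:contour} remains true on the boundary of the sector $\{1/c_0\le|c|\le c_0,\ |\arg c|\le\pi/2-\epsilon\}$ for small $\epsilon>0$. Let $\mathcal D\subset\Omega$ be the image of this closed sector, and let $\mathcal C$ be its boundary. Conformality gives the first property.

\emph{Step 3: discretization.}
The domain $\Omega'=\Omega\setminus[R+1,\infty)$ is simply connected and contains $\mathcal D$. On it,
\[
 u(\zeta)=\int_0^{R+1}\log|\zeta-v|\,d\omega(v)+\re\Psi(\zeta),
\]
where $\Psi$ is analytic. By symmetry, $\Psi$ can be taken real on the real axis. For $J\ge1$ put $a_J=J/\omega[0,R+1]$. Choose points $v_{1,J},\ldots,v_{J,J}\in[0,R+1]$, for instance quantiles, so that the measure with mass $1/a_J$ at each converges weakly to $\omega$ on $[0,R+1]$. Set
\[
 M_J(\zeta)=e^{a_J\Psi(\zeta)}\prod_{i=1}^J(\zeta-v_{i,J}),
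 \qquad u_J=a_J^{-1}\log|M_J|.
\]
Then $u_J\to u$ at each point of the negative axis. Moreover, upper semicontinuity of $\log|\zeta-v|$ shows that $\limsup u_J(\zeta_J)\le u(\zeta)$ whenever $\zeta_J\to\zeta\in\Omega'$. Since $u$ is continuous,
\begin{equation}
 u_J\le u+o(1)\quad\text{uniformly on compact subsets of }\Omega'.
\label{eq:descent}
\end{equation}

\emph{Step 4: normalization.}
Choose negative numbers $y_J\to0$ so slowly that $u_J(y_J)\to u(0)=0$. Let $x_J$ maximize $|M_J|$ on $[y_J,R+1/2]$. Then $u_J(x_J)\ge-o(1)$, and \eqref{eq:descent} and \eqref{eq:ureal} force $x_J\to0$. For a large fixed $J$ put
\[
 M(\zeta)=M_J(\zeta+x_J)/M_J(x_J),\qquad a=a_J.
\]
The choice of $x_J$ gives the second property. By \eqref{eq:descent} and the continuity of $u$, we have $a^{-1}\log|M|\le u+\eta$ on $\mathcal D$. The left side of \eqref{eq:base} is then at most $\eta-U-(t+\eta)\re\zeta$, and \eqref{eq:contour} gives the third property.
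\end{proof}

To prove the proposition, choose $\eta\in(0,1/2)$ so small that
\[
 \gamma'=\left(\frac\pi2-2\eta\right)(1-\eta)\frac{\sigma^2}4>\gamma,
\]
and take $R,a,\mathcal C,M$ from the lemma. Let $\ell$ be the largest integer for which $A=2\ell a$ satisfies $A\le(1-\eta)\sigma^2/(4t_0)$. Put $b=4A^2/\sigma^2$ and define
\[
 \chi(bv)=
 \begin{cases}
 (1-v/R)\,M(v)^{2\ell},&0\le v\le R,\\
 0,&v>R.
 \end{cases}
\]
This function is continuous, takes values in $[0,1]$, and equals one at zero.

Let $\Lambda_b$ be the image of $\Lambda$ under $w\mapsto w/b$. Then $\widehat\Lambda_b=0$ on $[0,2A]$. For $\zeta\notin[0,\infty)$ and $y=\sqrt{-\zeta}$, its Stieltjes transform satisfies
\begin{equation}
 S(\zeta):=\int\frac{d\Lambda_b(v)}{v-\zeta}
 =\frac1y\int_{2A}^\infty e^{-y\xi}\widehat\Lambda_b(\xi)\,d\xi,
 \qquad
 |S(\zeta)|\le\frac{2e^{-2A\re y}}{|y|\re y}.
\label{eq:stieltjes}
\end{equation}
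Because $\mathcal C$ meets $[0,\infty)$ only at $R$, and transversally, the ratios $|\zeta-R|/|\zeta-v|$ and $|\zeta-R|/(|y|\re y)$ are bounded for $\zeta\in\mathcal C\setminus\{R\}$ and $v\ge0$. The first bound justifies Fubini's theorem in Cauchy's formula, which gives
\[
 \int w^je^{-tw}\chi(w)\,d\Lambda(w)
 =-\frac{b^j}{2\pi i}\oint_{\mathcal C}
 \zeta^je^{-tb\zeta}\Bigl(1-\frac\zeta R\Bigr)M(\zeta)^{2\ell}S(\zeta)\,d\zeta.
\]
Mass of $\Lambda_b$ at $v\ge R$ contributes zero to both sides.

For $0\le t\le t_0$ we have $tb/A=4At/\sigma^2\le1-\eta$. By \eqref{eq:base}, \eqref{eq:stieltjes} and the second ratio bound, the right side is $O\{b^je^{-A(\pi/2-2\eta)}\}$, uniformly in $t$ and $\Lambda$. This is $O(t_0^{-2}e^{-\gamma'/t_0})$, which is below $e^{-\gamma/t_0}$ for small $t_0$.
\qed

\section{Proof of Theorem~\ref{thm:fractional}}

Integration by parts and dominated convergence give, as $t\downarrow0$,
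\[
 \mu_1-\psi_F'(t)=\int_0^\infty(1-e^{-tw}+twe^{-tw})\{1-F(w)\}\,dw\sim ct^r,
 \qquad c=\frac{C(1+r)\Gamma(1-r)}r.
\]
Put $g(u)=u^r-1/(1+r)$ and $v_r=\int_0^1g^2=r^2/\{(2r+1)(1+r)^2\}$. Then $h_N\sim(c/\mu_1)\tau^r\sqrt{mv_r}$.

For the upper bound we may assume that $h<\infty$. The constant intensity $N\{\mu_1-c\tau_+^r/(1+r)\}$ differs from $N\psi_F'(t)$ by $Nc\tau_+^r\{g(t/\tau_+)+o(1)\}$, uniformly on $(0,\tau_+]$. The first part of Lemma~\ref{lem:compare} applies with $H=h$ and bounds the limiting power by $\Phi(h-z)$.

For attainment, put $\Delta=-(mv_r)^{-1/2}\sum_{j<m}g(T_j/T_m)$. Under any constant rate, the ratios $T_j/T_m$ are uniform order statistics. The exact null $(1-\alpha)$ quantile of $\Delta$ thus tends to $z$. Under $\Pp_{N,F}$, given $T_m=t$, the ratios are the order statistics of $m-1$ independent variables with density
\[
 \frac{t\psi_F'(ut)}{\psi_F(t)}=1-\frac c{\mu_1}t^rg(u)+o(t^r),
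\]
uniformly in $u\in[0,1]$. Since $T_m/\tau\to1$ in probability, the conditional mean of $\Delta$ is $h_N\{1+o_\Pp(1)\}$ and its conditional variance tends to one. The function $g$ is bounded, so the central limit theorem gives limiting power $\Phi(h-z)$, including when $h=\infty$.
\qed

\small
\begin{thebibliography}{99}

\bibitem{akhiezer}
N.~I. Akhiezer. \emph{The Classical Moment Problem}. Oliver and Boyd, 1965.

\bibitem{baek}
J.~Baek, V.~F. Farias, A.~Georgescu, R.~Levi, T.~Peng, D.~Sinha, J.~Wilde and A.~Zheng. The limits to learning a diffusion model. arXiv:2006.06373, 2021.

\bibitem{barbourhall}
A.~D. Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95:473--480, 1984.

\bibitem{berchenko}
Y.~Berchenko. Nuisance structure and the detection boundary for population size: how profiling can change a rate, not only a constant. arXiv:2611.04453, 2026.

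\bibitem{bg}
H.~J. Brown and Y.~Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.

\bibitem{chao}
A.~Chao. Nonparametric estimation of the number of classes in a population. \emph{Scand. J. Statist.}, 11:265--270, 1984.

\bibitem{donoho}
D.~L. Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.}, 16:1390--1420, 1988.

\bibitem{fh}
R.~Ferreira Pinto Jr. and N.~Harms. Testing support size more efficiently than learning histograms. In \emph{Proc. 57th ACM STOC}, 995--1006, 2025.

\bibitem{jm}
Z.~Jelinski and P.~Moranda. Software reliability research. In \emph{Statistical Computer Performance Evaluation}, 465--484. Academic Press, 1972.

\bibitem{krein}
M.~G. Kre\u{\i}n. Sur le probl\`eme du prolongement des fonctions hermitiennes positives et continues. \emph{C. R. (Doklady) Acad. Sci. URSS}, 26:17--22, 1940.

\bibitem{link}
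W.~A. Link. Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. \emph{Biometrics}, 59:1123--1130, 2003.

\bibitem{littlewood}
B.~Littlewood. Stochastic reliability-growth: a model for fault-removal in computer-programs and hardware-designs. \emph{IEEE Trans. Reliability}, 30:313--320, 1981.

\bibitem{mao}
C.~X. Mao. On the nonidentifiability of population sizes. \emph{Biometrics}, 64:977--981, 2008.

\bibitem{maolindsay}
C.~X. Mao and B.~G. Lindsay. Estimating the number of classes. \emph{Ann. Statist.}, 35:917--930, 2007.

\bibitem{miller}
D.~R. Miller. Exponential order statistic models of software reliability growth. \emph{IEEE Trans. Software Eng.}, 12:12--24, 1986.

\bibitem{osw}
A.~Orlitsky, A.~T. Suresh and Y.~Wu. Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA}, 113:13283--13288, 2016.

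\bibitem{pw}
Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

\bibitem{szego}
G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

\bibitem{valiant}
G.~Valiant and P.~Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{Proc. 43rd ACM STOC}, 685--694, 2011.

\bibitem{wang}
Q.~Wang. Optimal support size testing. arXiv:2610.18723, 2026.

\bibitem{wuyang}
Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47:857--883, 2019.

\end{thebibliography}

\end{document}
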